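# The Optimal Price of Adversarial Corruption in Multi-Agent Bandits, for Every Access Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $L$ cooperating agents and $K$ stochastic arms. Each agent can pull only some of the arms, and an adaptive adversary alters the observed rewards by an unknown total amount $C$. We determine how much cooperation must amplify this corruption, for every access pattern and up to polylogarithmic factors. An access pattern is a family $\mathcal F$ of sets of agents that may share an arm. We attach to it a combinatorial quantity $N_{\mathcal F}(\beta)$, its Nikodym number. For any $\beta\ge1$, our algorithm has regret $\tilde O\big(N_{\mathcal F}(\beta)\,C+(\beta K+L)/\Delta_{\min}\big)$, where $\Delta_{\min}$ is the smallest gap. If agents may also have private arms, no algorithm with this second term has an essentially smaller coefficient of $C$. The coefficient is polylogarithmic for rectangular, hierarchical and random patterns. Our lower bound also shows that the coefficient $L/L_{\min}$ stated in earlier work cannot be attained in general.

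## 1 Introduction

In cooperative multi-agent multi-armed bandits (MA2B), agents exchange observations so that each arm is explored once for the group rather than once per agent. In the heterogeneous version, each agent has its own set of arms, and the group can still achieve regret $\tilde O(K/\Delta_{\min}+L)$ [9].

Sharing observations also spreads their errors. Suppose that regional platforms sell overlapping catalogues and that some ratings are fake. A platform that learns alone is harmed only by the fake ratings it receives. A platform that relies on others can be misled by ratings it never saw.

Ghaffari, Wang, Zuo and Hajiesmaili [1] formalized this problem. For their algorithm DRAA they state the bound $O((L/L_{\min})C)+\tilde O(K/\Delta_{\min})$, where $L_{\min}$ is the least number of agents holding an arm. They leave lower bounds for the heterogeneous model open. We answer the general question: given the access pattern and an exploration budget, what is the best possible coefficient of $C$?

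**Technique challenge overview.** Consider a small set $B$ of agents. Suppose that every other agent has a good arm that it shares only with members of $B$. If the work on each arm is divided among its holders, corrupting $B$ misleads everyone. The agents cannot simply distrust $B$, because many different sets may be able to play this role.

Random spot checks do not immediately help either. A check takes many rounds, so the adversary can see it running and corrupt it.

Our algorithm uses spot checks only to decide whom to stop listening to. It first fixes an estimate of every arm and then draws a random audit. It excludes a small set of agents that explains the disagreements, and it re-estimates the arms that depended on them.

### 1.1 Contributions

**Algorithm design (Section 3).** We give the algorithm CAQ (Commit, Audit, Quarantine). It needs neither $C$ nor the gaps, and each agent broadcasts $O(\log L\log^2T)$ times.

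**Theoretical analyses (Section 4).** Theorems 1 and 2 show that $N_{\mathcal F}(\beta)$ is the optimal coefficient of $C$ at exploration cost $\beta K/\Delta_{\min}$. They determine the whole trade-off curve, in finite time, for every pattern that allows private arms. Corollary 1 gives natural patterns with essentially no amplification. Corollary 2 shows that the bound stated in [1] does not hold in general, for DRAA or any other algorithm.

### 1.2 Related Work

**MAB with corruption.** The corruption model is due to Lykouris et al. [2]. Gupta et al. [3] obtained an additive term $O(KC)$ by re-estimating all arms in epochs of growing length. Tsallis-INF [4] achieves $O(C)$ in expectation.

**Heterogeneous MA2B.** Local arm sets were introduced by Yang et al. [9], and [10] treats them on directed networks. Zuo et al. [11] attack a non-robust cooperative algorithm by manipulating a few agents. Our lower bound applies to all algorithms.

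**Corruption in the MA2B setting.** When all agents hold all arms, robust algorithms are given in [5, 1, 6], and a corruption term $O(C)$ is achievable [6]. Decentralized networks are treated in [7]. Shi [8] compares the amplification caused by three specific sharing protocols. The closest work is [1], whose model and importance-weighted observations we use.

**Borrowed tools.** We use successive elimination [12], minimum-distance estimation [13], sample compression [14] and the second-moment method for mixtures [16]. Excluding the parties to a dispute resembles player elimination in secure computation [15]. Configurations with a common core and private elements appear in lower bounds for non-interactive matching [17].

## 2 Problem Setting

**MA2B model.** The agents are $\mathcal L=\{1,\dots,L\}$ and the horizon is $T$, with $L,T\ge2$. Arm $k\in\{1,\dots,K\}$ has a reward distribution on $[0,1]$ with mean $\mu_k$. It is held by a known nonempty set $\mathcal L_k\subseteq\mathcal L$, its *region*. Agent $\ell$ holds the nonempty set $\mathcal K_\ell=\{k:\ell\in\mathcal L_k\}$.

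An *access pattern* is a nonempty family $\mathcal F$ of nonempty subsets of $\mathcal L$. An instance is *over* $\mathcal F$ if all its regions belong to $\mathcal F$. Several arms may have the same region.

**Corruption mechanism.** In round $t$, independent rewards $r^t_{k,\ell}$ are drawn for all $\ell$ and $k\in\mathcal K_\ell$. The adversary sees them and the past, and replaces them by $\tilde r^t_{k,\ell}\in[0,1]$. Each agent then picks $k^t_\ell\in\mathcal K_\ell$ and observes that arm's corrupted reward. The corruption level is
$$C=\sum_{\ell}\sum_{t}\max_{k\in\mathcal K_\ell}|\tilde r^t_{k,\ell}-r^t_{k,\ell}|.$$

**Multi-agent communication.** Agents may broadcast between rounds. Our upper bound lets the adversary read all broadcasts. Our lower bound allows the agents unlimited secret communication and shared randomness.

**Regret objective.** For $k\in\mathcal K_\ell$ let $\Delta_{k,\ell}=\max_{k'\in\mathcal K_\ell}\mu_{k'}-\mu_k$, and let $\Delta_{\min}$ be the least positive gap. The regret is $\mathrm{Reg}(T)=\sum_{t,\ell}\Delta_{k_\ell^t,\ell}$.

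**The Nikodym number.** For a nonnegative vector $w$ on $\mathcal L$ and a set $B\subseteq\mathcal L$, define the *exposure*
$$\mathcal E_B(w)=\sum_{y,z\in\mathcal L\setminus B}\min\{w(y),w(z)\}.$$
The sum is over ordered pairs, including $y=z$. Exposure is concave in $w$. If $w$ is the uniform distribution on $S$, it equals $|S\setminus B|^2/|S|$.

A *weighting* of $U\subseteq\mathcal L$ assigns to each $F\in\mathcal F$ a probability vector $w_F$ on $F\cap U$, with $w_F=0$ if $F\cap U=\emptyset$. For $\beta\ge1$, let $N_{\mathcal F}(U,\beta)$ be the least $N\ge0$ for which some weighting satisfies
$$\Big|U\cap\bigcup_{F\in\mathcal G}F\Big|\le N\Big(|B|+\beta\sum_{F\in\mathcal G}\mathcal E_B(w_F)\Big)\quad\text{for all }\mathcal G\subseteq\mathcal F,\ B\subseteq\mathcal L.\tag{1}$$
It suffices to check $B\subseteq U$. The minimum is attained by compactness, and we fix an optimal weighting $w^U$. The *Nikodym number* is
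$$N_{\mathcal F}(\beta)=\max_{U\subseteq\mathcal L}N_{\mathcal F}(U,\beta).$$

The left side of (1) counts the agents harmed when good arms with regions in $\mathcal G$ are hidden. The bracket will turn out to be the cost of hiding them. The number is large when a small set nearly contains regions with a large union, as in Nikodym's construction for lines [18].

Three facts follow directly from (1):

- $N_{\mathcal F}(\beta)\ge1$.
- $N_{\mathcal F}(\beta)\le cN_{\mathcal F}(c\beta)$ for $c\ge1$.
- Adding all singletons to $\mathcal F$ increases $N_{\mathcal F}(\beta)$ by at most one.

## 3 Algorithms

**Main algorithmic idea.** CAQ runs in epochs of doubling length and restarts successive elimination in each one. Each elimination phase calls a subroutine, ESTIMATE, which gives most agents accurate values for *all* their active arms. The subroutine repeatedly commits to estimates, audits them and quarantines agents. Each repetition either finalizes an arm or halves its set of remaining holders.

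### 3.1 Algorithmic detail

For a confidence parameter $\delta\in(0,1)$, put
$$H=1+\lfloor\log_2L\rfloor,\qquad J=\lceil\log_2T\rceil,\qquad \iota=\ln(8K^2L^3T/\delta),\qquad \epsilon_j=2^{-j}.$$
Each agent keeps an *incumbent* arm, initially arbitrary. It pulls the incumbent whenever it is not running a test.

**Algorithm 1: CAQ$(\beta,\delta)$.** In epoch $m=1,2,\dots$, set $n=2^{m-1}$ and $\hat\mu^0_k=0$ for all $k$. Write $\hat u^j_\ell=\max_{k\in\mathcal K_\ell}\hat\mu^j_k$. For phases $j=1,\dots,J$:

1. For each value $\theta$ taken by $\hat\mu^{j-1}$, let
$$A^\theta=\{k:\hat\mu_k^{j-1}=\theta\},\qquad U^\theta=\{\ell:\theta\le\hat u_\ell^{j-1}\le\theta+4\epsilon_{j-1}\}.$$
2. Run the calls ESTIMATE$(U^\theta,A^\theta,\epsilon_j/6,n)$ in parallel.
3. If arm $k$ receives a final value, clip it to $[\hat\mu^{j-1}_k-\epsilon_{j-1},\,\hat\mu^{j-1}_k+\epsilon_{j-1}]$ and round to a nearest multiple of $\epsilon_j$. This is $\hat\mu^j_k$. Otherwise set $\hat\mu^j_k=\hat\mu^{j-1}_k$.

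At the end of the epoch, each agent takes as its incumbent a local arm maximizing $\hat\mu^J_k$.

In any phase, each arm belongs to one call and each agent to at most five.

**Tests.** Fix a call with parameters $\epsilon,n$, and let $\kappa=n\epsilon^2/(400\iota)$. A *test* is a triple $\tau=(k,S,h)$, where $S\subseteq\mathcal L_k$ and the *level* $h\le|S|$ is a power of two. It puts *load* $1/h$ on each member of $S$.

A *slot* consists of $n$ rounds and a set of tests that put load at most $\kappa$ on each agent. In every round, each member of $S$ runs $\tau$, by pulling $k$, with probability $1/(5h\kappa)$. An agent's probabilities over all its calls sum to at most one, and it makes one fresh independent draw per round. After the slot, agent $\ell$ broadcasts
$$\hat r_{\tau,\ell}=\frac{5h\kappa}{n}\sum_{t}\mathbf 1\{\ell\text{ runs }\tau\text{ in round }t\}\,\tilde r^t_{k,\ell}.$$

**Reward estimation.** Let $\pi=(\tau_1,\dots,\tau_g)$ be a sequence of level-$h$ tests, possibly empty or with repetitions. Let $R_i$ consist of the $h$ lowest-numbered agents in $S_{\tau_i}\setminus(R_1\cup\dots\cup R_{i-1})$. If all these sets exist, $\pi$ is an *$h$-chain*. Write $V(\pi)=\bigcup_iR_i$, and call $|V(\pi)|=gh$ its *size*. The chain *blocks* a level-$h$ test $(k,S,h)$ if $|S\setminus V(\pi)|<h$.

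For each $h$, the level-$h$ tests of the slot receive values $\nu_\tau\in[0,1]$ that minimize
$$\Phi_h(\nu)=\max_{\pi}\sum_{i}\Big(\Big|\sum_{\ell\in R_i}(\hat r_{\tau_i,\ell}-\nu_{\tau_i})\Big|-\frac{\epsilon h}{4}\Big),\tag{2}$$
where $\pi$ ranges over the $h$-chains of these tests. A chain uses each agent at most once, so an agent's corruption is counted at most once.

**Algorithm 2: ESTIMATE$(U,A,\epsilon,n)$.** The call lasts $2H$ slots. If $\kappa<6\iota$, it runs no tests and returns no values. Otherwise it repeats the following $H$ times.

1. *Balance.* While some $\ell\in U$ has $\sum_{k\in A\cap\mathcal K_\ell}1/|\mathcal L_k\cap U|>\kappa/4$, delete it from $U$. Then put $F_k=\mathcal L_k\cap U$, and delete from $A$ the arms with $F_k=\emptyset$.
2. *Commit.* Run a slot with one *primary* test $(k,F_k,h_k)$ for each $k\in A$. Here $h_k$ is the largest power of two not exceeding $\max\{1,|F_k|/2\}$. Let $\nu_k$ be the value of this test.
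3. *Audit.* Compute the weights $w_k$ defined below. Write $w_k=\sum_Sa_{k,S}\mathbf 1_S$, where $S$ ranges over the nested positive superlevel sets of $w_k$ and $a_{k,S}>0$. All tests $(k,S,h)$ with such an $S$ are *candidates*. Draw each candidate independently with probability
$$x_{(k,S,h)}=\min\{1,\beta h\,a_{k,S}\}.$$
Run a slot with the drawn tests. If some agent's load exceeds $\kappa$, cancel them all.
4. *Explain.* A drawn test $\tau$ on arm $k$ is a *conflict* if $|\nu_\tau-\nu_k|>2\epsilon$. An *explanation* consists of an $h$-chain $\pi_h$ of primary tests and an $h$-chain $\sigma_h$ of drawn tests, for every $h$. For each conflict $(k,S,h)$, either $\sigma_h$ must block it or $\pi_{h_k}$ must block the primary test of $k$. Choose an explanation of least total size.
5. *Quarantine.* For every $k\in A$ whose primary test is not blocked by $\pi_{h_k}$, make $\nu_k$ final and delete $k$ from $A$. Delete $\bigcup_hV(\pi_h)$ from $U$.

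Since $h_k>|F_k|/4$, the primary loads are at most $\kappa$. An explanation exists because maximal chains block every test. Agent 1 makes the audit draw after the primary slot has ended and broadcasts it. All agents perform the remaining computations with common tie-breaking.

**Audit weights.** Run a clock $s$ from 0 to 1, starting with $U_0=U$ and $w_k=0$. Increase each $w_k$, $k\in A$, at rate $w^{U_s}_{\mathcal L_k}$. Agent $\ell$ leaves $U_s$ when $\sum_kw_k(\ell)$ reaches $\kappa/(2\beta H)$. Put $O=U\setminus U_1$. This computation does not change $U$.

**Comparison to DRAA.** DRAA averages the observations of all holders of an arm with fixed coefficients. Step 2 likewise treats the remaining holders equally. The difference is that its estimates are provisional, and the set of holders is revised by an audit drawn afterwards.

## 4 Theoretical Results

**Theorem 1 (CAQ regret upper bound).** *Let $\beta\ge1$. For every instance over $\mathcal F$ and every adversary, with probability at least $1-\delta$, CAQ satisfies*
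$$\mathrm{Reg}(T)=O\Big(\iota^5N_{\mathcal F}(\beta)\,C+\iota^6\,\frac{\beta K+L}{\Delta_{\min}}\Big).$$
*It uses $O(L\log L\log^2T)$ broadcasts.*

**Theorem 2 (regret lower bound).** *There is an absolute constant $c$ for which the following holds. Let $\beta\ge1$ and $T\ge(\beta L|\mathcal F|)^c$. Suppose that an algorithm, which is not told $\bar C$, satisfies*
$$\mathbb E\,\mathrm{Reg}(T)\le\alpha\bar C+\beta K/\Delta_{\min}$$
*for every instance over $\mathcal F$ with $L\le K\le128L^5|\mathcal F|$, every $\bar C\ge0$, and every adversary with $C\le\bar C$. If $U\neq\emptyset$ and $\mathcal L\setminus U$ are both unions of members of $\mathcal F$, then*
$$\alpha\ge\frac{N_{\mathcal F}(U,\beta)}{c\log^2(2L)\log(2|\mathcal F|)}.$$
*In particular, if $\mathcal F$ contains all singletons, this holds with $N_{\mathcal F}(\beta)$ in the numerator.*

The proofs are in Appendices A and B.

**Technical challenges.**

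- *The finalized arms depend on the audit.* The adversary sees the draw and influences the explanation. A union bound over all sets of agents would be too expensive, but a chain of size $b$ and level $h$ is described by only $b/h$ tests.
- *Optimal weights may overload a few agents.* We therefore average the weightings of nested populations, using the concavity of exposure.
- *The attack must remain cheap under the alternative instance.* Closeness in total variation does not guarantee this, so we bound high moments of likelihood ratios.

**Proof sketch.** In one slot, all inaccurate tests of a level are blocked by a chain whose size is proportional to the corruption (Lemma 1). Hence a small explanation exists. Every drawn test on a wrongly finalized arm is blocked by one of a few short chains. Compression then shows that these arms have small exposure outside a small set, and (1) bounds the number of their holders (Lemma 3). Elimination turns this count into regret.

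For the lower bound, an algorithm's expected sample counts on a clean instance define a weighting. Given $\mathcal G$ and $B$, we hide one good arm among many copies in each region of $\mathcal G$. The adversary corrupts $B$ from the start. It corrupts any other group of holders just before that group has enough samples to learn anything. The expected number of corrupted agents is bounded by the bracket in (1), up to logarithms.

### 4.1 Special cases

**Corollary 1.** *The coefficient in Theorem 1 satisfies the following bounds.*

*(a) If the agents are arbitrary points of $\mathbb R^d$ and the regions are cut out by axis-parallel boxes, then $N_{\mathcal F}(1)\le(2H)^d$. The case $d=1$ covers hierarchical patterns, in which any two regions are nested or disjoint.*

*(b) If each of $R$ regions contains each agent independently with probability $p>0$, then $N_{\mathcal F}(1)=O(\log(LR))$ with probability at least $1-1/(LR)$.*

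*(c) Every pattern has $N_{\mathcal F}(\beta)\le\max\{1,2\sqrt{L/\beta}\}$.*

In (a) with fixed $d$, and in (b), the regret is $\tilde O(C+(K+L)/\Delta_{\min})$, even if private arms are added. A single private arm makes $L/L_{\min}=L$.

**Corollary 2.** *There is no constant $a$ and algorithm such that*
$$\mathbb E\,\mathrm{Reg}(T)\le a\Big(\frac{L}{L_{\min}}\bar C+\frac K{\Delta_{\min}}\Big)\log^a(KLT)$$
*for all $T$, all unknown budgets $\bar C$, and all instances with $K\ge L$ and $L_{\min}\ge L/2$.*

Theorem 1 of [1], with $\delta=1/(LT)$, would give such a bound, so it cannot hold as stated. The reason is that $L_{\min}$ counts holders that have much better arms. Those holders cannot afford to measure a shared arm accurately. The homogeneous case is not affected.

**Regret tightness.** Let $\mathcal F$ contain the singletons, and let $K\ge L$ and $1\le\beta\le L$. Suppose an algorithm has expected regret $\tilde O(\alpha C+\beta K/\Delta_{\min})$. Apply Theorem 2 at a horizon polynomial in $L|\mathcal F|$, and use $N_{\mathcal F}(\beta)\le cN_{\mathcal F}(c\beta)$ to absorb the logarithms. This gives
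$$\alpha\ge N_{\mathcal F}(\beta)/\operatorname{polylog}(L|\mathcal F|).$$
Theorem 1 with $\delta=1/(LT)$ attains $\alpha=N_{\mathcal F}(\beta)$.

## 5 Conclusion

The trade-off between shared exploration and robustness in heterogeneous MA2B is governed by one combinatorial inequality, (1).

Three limitations remain. CAQ may take exponential time to compute its weights, estimates and explanations. The logarithmic factors are not optimized. Finally, the term $L/\Delta_{\min}$ is not optimal for every pattern when there are far more agents than arms.

## A Proof for Theorem 1

Write $N=N_{\mathcal F}(\beta)$. Note that $H\le\min\{L,\iota\}$ and $J=O(\iota)$. We use two standard inequalities.

- *Chernoff.* If $X$ is a sum of independent variables in $[0,a]$ and $x\ge2\mathbb EX$, then $\Pr(X>x)\le e^{-x/(6a)}$.
- *Freedman [19].* If a martingale starting at zero has increments at most $a$ and total conditional variance at most $v$, its final value exceeds $x$ with probability at most $\exp(-x^2/(2v+2ax/3))$.

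### A.1 Key Lemmas

A test $\tau$ on arm $k$ is *wrong* if $|\nu_\tau-\mu_k|>\epsilon$. An iteration has at most $K$ primary tests and $KL^2$ candidates.

**Lemma 1.** *Fix a slot of a call and condition on the past, including its tests. Let $C'$ be the corruption of the call's agents during the slot. With probability at least $1-4KL^3e^{-\iota}$, for every $h$ there is an $h$-chain of size at most $4C'/(n\epsilon)$ that blocks all wrong level-$h$ tests.*

*Proof.* Fix an $h$-chain with $g\ge1$ entries, on arms $k_1,\dots,k_g$, and fix signs $s_i\in\{\pm1\}$. Put $p=1/(5h\kappa)$ and $q=np=80\iota/(h\epsilon^2)$. For $\ell\in R_i$, let $I^t_\ell$ indicate that $\ell$ runs $\tau_i$ in round $t$. Then
$$\hat r_{\tau_i,\ell}-\mu_{k_i}=\frac1n\sum_t\Big[(r^t_{k_i,\ell}-\mu_{k_i})+\Big(\frac{I_\ell^t}{p}-1\Big)\tilde r^t_{k_i,\ell}+(\tilde r^t_{k_i,\ell}-r^t_{k_i,\ell})\Big].$$
Multiply by $s_i$ and sum over $i$ and $\ell\in R_i$. The last terms contribute at most $C'/n$, because the $R_i$ are disjoint.

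The other terms form a martingale. In each round, reveal the relevant rewards one at a time, then the adversary's move, then the agents' draws one at a time. The increments are at most $1/q$ in absolute value. The total conditional variance is at most $gh(1/(4n)+1/q)\le2gh/q$. By Freedman's inequality, the martingale exceeds $gh\epsilon/4$ with probability at most
$$\exp(-gh\epsilon^2q/80)=e^{-g\iota}.$$

There are at most $(2KL^2)^g$ signed $h$-chains with $g$ entries. Summing over $g$ and $h$ gives failure probability at most $4KL^3e^{-\iota}$.

Outside this event, the true means give (2) a value of at most $C'/n$, and hence so does the minimizer $\nu$. By the triangle inequality, every chain satisfies
$$h\sum_i|\nu_{\tau_i}-\mu_{k_i}|\le 2C'/n+gh\epsilon/2.$$
Take a maximal chain consisting of wrong tests. It blocks every wrong test of its level, and the display gives $gh\le4C'/(n\epsilon)$. ∎

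**Lemma 2.** *The audit weights satisfy $\|w_k\|_1\le1$ and $\sum_kw_k(\ell)\le\kappa/(2\beta H)$, and $|O|\le2\beta H|A|/\kappa$. For all $G\subseteq A$ and $B\subseteq\mathcal L$,*
$$\Big|\bigcup_{k\in G}F_k\setminus O\Big|\le N\Big(|B|+\beta\sum_{k\in G}\mathcal E_B(w_k)\Big).$$

*Proof.* The first two bounds hold by construction. Each member of $O$ carries weight $\kappa/(2\beta H)$ out of a total of at most $|A|$, which gives the third.

Every $U_s$ contains $U\setminus O$. By (1), the displayed inequality therefore holds with $w^{U_s}_{\mathcal L_k}$ in place of $w_k$. Integrate over $s$ and use the concavity of $\mathcal E_B$. ∎

A chain $\pi$ that blocks the primary test of $k$ satisfies
$$|F_k\setminus V(\pi)|<|F_k|/2.\tag{3}$$

**Lemma 3.** *Fix an iteration and condition on everything before its audit draw. There is an event of probability at least $1-2Le^{-\iota}$ on which the following holds. Suppose that the audit is not cancelled and that the conclusion of Lemma 1 holds in both slots. Let $C'$ be the corruption of the call's agents in these slots, and let $b=4HC'/(n\epsilon)$. Then step 5 deletes at most $b$ agents. Moreover, at most $|O|+22NH\iota b$ agents of $U$ hold an arm finalized in this iteration with error above $3\epsilon$.*

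*Proof.* The set $G_0=\{k\in A:|\nu_k-\mu_k|>3\epsilon\}$ is fixed before the draw.

*The event.* A *record* for level $h$ consists of one $h'$-chain of primary tests for each $h'\ge h/2$, together with two $h$-chains of candidates. It determines the set $X$ of candidates $(k,S,h)$ such that:

- $k\in G_0$;
- the record's $h_k$-chain does not block the primary test of $k$;
- neither chain of candidates blocks $(k,S,h)$.

This is well defined, because $h\le|F_k|<4h_k$ forces $h_k\ge h/2$.

There are at most $(3KL^2)^g$ records with $g$ entries in total. The draw misses $X$ with probability at most $\exp(-\sum_{\tau\in X}x_\tau)$. Hence, except with probability
$$H\sum_{g\ge0}(3KL^2)^ge^{-(g+1)\iota}\le2Le^{-\iota},$$
every record whose set $X$ is missed satisfies
$$\sum_{\tau\in X}x_\tau\le(g+1)\iota.\tag{4}$$

*The explanation is small.* Let $\pi_h^*$ and $\sigma_h^*$ be the chains that Lemma 1 gives for the two slots. Their total size is at most $b$. They form an explanation, since two tests on the same arm that are not wrong differ by at most $2\epsilon$. So the chosen explanation $(\pi_h,\sigma_h)$ also has size at most $b$. This proves the first claim.

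*Wrongly finalized arms have small exposure.* Let $G$ be the set of finalized arms in $G_0$. A drawn level-$h$ test on an arm of $G$ is either wrong or a conflict. In the first case $\sigma_h^*$ blocks it. In the second case $\sigma_h$ blocks it, because the arm's primary test is not blocked.

The draw therefore misses the set $X_h$ of the record $\big((\pi_{h'})_{h'\ge h/2},\sigma_h,\sigma_h^*\big)$. This record has at most $3b/h$ entries.

For $k\in G_0$, the primary test is blocked by $\pi^*_{h_k}$, so $|F_k|\le2b$ by (3). Thus $X_h\ne\emptyset$ implies $1\le2b/h$. In all cases, (4) gives
$$\sum_{\tau\in X_h}x_\tau\le5b\iota/h.$$

Put $B=\bigcup_h\big(V(\sigma_h)\cup V(\sigma_h^*)\big)$, so that $|B|\le2b$. Since the superlevel sets are nested,
$$\mathcal E_B(w_k)=\sum_Sa_{k,S}|S\setminus B|^2.$$
Consider $k\in G$ and a superlevel set $S$ with $S\setminus B\ne\emptyset$. Let $h$ be the power of two with $h\le|S\setminus B|<2h$. Then $\tau=(k,S,h)$ lies in $X_h$. It was not drawn, so $x_\tau<1$, and hence $x_\tau=\beta ha_{k,S}$. It follows that $\beta a_{k,S}|S\setminus B|^2\le4hx_\tau$. Summing,
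$$\beta\sum_{k\in G}\mathcal E_B(w_k)\le\sum_h4h\cdot\frac{5b\iota}h\le20H\iota b.$$
Lemma 2 now gives the second claim. ∎

An agent of the initial $U$ is *lost* in a call if it holds an arm of the initial $A$ that receives no final value, or a final value with error above $3\epsilon$.

**Lemma 4.** *With probability at least $1-\delta$, the following hold for every call ESTIMATE$(U,A,\epsilon,n)$. The call makes $O(\iota^3(\beta|A|+|U|)/\epsilon^2)$ test pulls. If it is completed, and $C'$ is the corruption of $U$ during the call, the number of lost agents is*
$$O\Big(\iota^3\Big[\frac{NC'}{n\epsilon}+\frac{\beta|A|+|U|}{n\epsilon^2}\Big]\Big).$$

*Proof.* If $\kappa<6\iota$, there are no tests and $|U|\le2400\iota^2|U|/(n\epsilon^2)$. Assume from now on that $\kappa\ge6\iota$.

An agent's audit load is a sum of independent terms in $[0,1]$, with mean at most $\beta H\sum_kw_k(\ell)\le\kappa/2$. So an audit is cancelled with probability at most $Le^{-\iota}$.

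The total audit load has mean at most $\beta H|A|$ and terms at most $|U|$. It exceeds $2\beta H|A|+6\iota|U|$ with probability at most $e^{-\iota}$. The total primary load is at most $4|A|$.

Given the tests, the expected number of test pulls in a slot is $80\iota/\epsilon^2$ times the total load. The actual number exceeds twice this expectation plus $6\iota$ with probability at most $e^{-\iota}$.

Together with Lemmas 1 and 3, the failure probability for one slot of one call is at most $8KL^3e^{-\iota}=\delta/(KT)$. There are at most $KT$ such pairs. Assume that no failure occurs. Summing over the $2H$ slots of a call gives the bound on pulls.

By (3), an arm that is not finalized in an iteration loses more than half of its holders. Since $2^H>L$, every arm that still has a holder at the end has been finalized. So a lost agent was deleted in step 1 or step 5, or is counted by the second claim of Lemma 3.

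In step 1, charge $1/|\mathcal L_k\cap U|$ to arm $k$ whenever one of its holders is deleted. Each deletion creates a total charge above $\kappa/4$. Each arm receives at most $\sum_{i\le L}1/i\le H$. Hence step 1 deletes at most $4H|A|/\kappa$ agents.

One iteration therefore accounts for at most $6\beta H|A|/\kappa+23NH\iota b$ lost agents. Sum over the $H$ iterations and substitute the values of $\kappa$ and $b$. ∎

Fix an epoch and define the active sets
$$\mathcal A^j_\ell=\{k\in\mathcal K_\ell:\hat u_\ell^j-\hat\mu_k^j\le4\epsilon_j\}.$$
In phase $j$, the holders of $k\in A^\theta$ that belong to $U^\theta$ are exactly the agents with $k\in\mathcal A_\ell^{j-1}$.

**Lemma 5.** *We always have $\mathcal A_\ell^j\subseteq\mathcal A_\ell^{j-1}$. Suppose that $\ell$ is not lost in any call of phases $1,\dots,j$. Then $\mathcal A_\ell^j$ contains its optimal arms, and every $k\in\mathcal A_\ell^j$ satisfies $|\hat\mu_k^j-\mu_k|\le\epsilon_j$ and $\Delta_{k,\ell}\le6\epsilon_j$.*

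*Proof.* Each estimate moves by at most $\epsilon_{j-1}$ in phase $j$. An estimated gap above $4\epsilon_{j-1}$ therefore stays above $2\epsilon_{j-1}=4\epsilon_j$. This proves the inclusion.

The remaining claims are trivial for $j=0$, and we proceed by induction. Each $k\in\mathcal A_\ell^{j-1}$ receives a value within $\epsilon_j/2$ of $\mu_k$. The clipping interval contains $\mu_k$, so $|\hat\mu^j_k-\mu_k|\le\epsilon_j$ after rounding.

The maximizer defining $\hat u^j_\ell$ and all optimal arms lie in $\mathcal A_\ell^{j-1}$. Thus $\hat u^j_\ell$ is within $\epsilon_j$ of the best local mean. Optimal arms then have estimated gap at most $2\epsilon_j$, and active arms have true gap at most $6\epsilon_j$. ∎

### A.2 Main Proof for Theorem 1

Work on the event of Lemma 4, and put $D=(\beta K+L)/\Delta_{\min}$. Let $j^*$ be the least $j$ with $6\epsilon_j<\Delta_{\min}$. Then $\sum_{j\le j^*}1/\epsilon_j\le24/\Delta_{\min}$.

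Fix epoch $m$, and let $C^m$ be its corruption. Set $e_\ell=6\epsilon_{i-1}$ if the first completed phase in which $\ell$ is lost is $i\le j^*$. Otherwise set $e_\ell=0$. Whenever phases $1,\dots,j$ are complete,
$$\Delta_{k,\ell}\le e_\ell+6\epsilon_j\mathbf 1\{j<j^*\}\qquad\text{for all }k\in\mathcal A_\ell^j.\tag{5}$$
Indeed, if $\ell$ is first lost in a phase $i\le\min\{j,j^*\}$, apply Lemma 5 at index $i-1$. Otherwise apply it at index $\min\{j,j^*\}$, noting that a gap below $\Delta_{\min}$ is zero.

In each phase an arm is in one call and an agent is in at most five. Multiply the number of agents lost in phase $j$ by $12\epsilon_j$ and sum over $j\le j^*$. Lemma 4 gives
$$\sum_\ell e_\ell=O\big(\iota^3(NC^m+D)/n\big).$$

Test pulls in phase $j$ use arms of $\mathcal A_\ell^{j-1}$, and the next epoch's incumbent lies in $\mathcal A_\ell^J$. We bound their gaps by (5).

- The terms $e_\ell$ are paid for at most $6HJn$ rounds. They contribute $O(\iota^5(NC^m+D))$.
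- The remaining cost of tests is at most $\sum_{j\le j^*}12\epsilon_j\cdot O(\iota^3(\beta K+L)/\epsilon_j^2)=O(\iota^3D)$.
- The remaining cost of incumbents is at most $6\epsilon_J\le6/T$ per pull, hence at most $6L$ over the whole horizon.

The initial incumbents cost at most $2HJL$. There are $O(\log T)$ epochs, and summing over them proves the regret bound. Each agent broadcasts once per slot and each epoch has $2HJ$ slots, which proves the communication bound. ∎

## B Proof for Theorem 2

Set
$$q=\lceil2\ln L\rceil+4,\quad \Gamma=144(H+1)q,\quad n_0=\lceil\Gamma(64\beta L^2)^2\rceil,$$
$$\Delta=(\Gamma n_0)^{-1/2},\quad\gamma=12\Delta,\quad M=64L^5.$$
For large enough $c$, we have $T\ge16\beta K/\Delta^2$ whenever $K\le2M|\mathcal F|$.

**The clean instance.** Let $\mathcal F'$ be any nonempty family of members of $\mathcal F$ that meet $U$. For each $F\in\mathcal F'$, create $M$ arms with region $F$, called *copies*, with uniform rewards on $[0,1]$.

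Add at most $L$ *default* arms. Some have regions inside $U$, together cover $U$, and pay $1/2+\Delta$. The others have regions inside $\mathcal L\setminus U$, together cover it, and pay 1. Then $L\le K\le2M|\mathcal F'|$.

Let $P$ be the law of the agents' transcript on this instance without corruption. Let $n_F(\ell)$ be the expected number of pulls by $\ell$ of a uniformly random copy of $F$. The regret guarantee gives
$$\frac1{|\mathcal F'|}\sum_{F\in\mathcal F'}\Big(\Delta\sum_{\ell\in U}n_F(\ell)+\frac12\sum_{\ell\notin U}n_F(\ell)\Big)\le\frac{2\beta}\Delta.$$
Call $F$ *light* if its summand is at most $4\beta/\Delta$. At least half of the members of $\mathcal F'$ are light. For each light $F$, there is a probability vector $w_F$ on $F\cap U$ such that
$$n_F(\ell)\le\frac{4\beta\,w_F(\ell)}{\Delta^2}\quad(\ell\in U),\qquad\qquad\sum_{\ell\notin U}n_F(\ell)\le\frac{8\beta}\Delta.\tag{6}$$

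**The attack.** Fix $B\subseteq U$ and a nonempty family $\mathcal G$ of at most $L$ light regions. For $F\in\mathcal G$, rank the agents of $(F\cap U)\setminus B$ by decreasing $w_F$, starting at rank 1. Split them into *blocks* with ranks in $[2^i,2^{i+1})$. Let $F\setminus U$ be one further block. There are at most $H+1$ blocks.

A block *triggers* on a copy $k$ once its members have pulled $k$ at least $n_0$ times in total. A pull of $k$ is *open* if it is made by a member of a block that had not triggered on $k$ before that round. Each copy has at most $2(H+1)n_0$ open pulls.

Independently for each $F\in\mathcal G$, choose a uniformly random copy $k_F$. Give it reward density $1+\gamma(2r-1)$ on $[0,1]$, which has mean $1/2+2\Delta$. All positive gaps are still at least $\Delta$.

The adversary corrupts $k_F$ at every holder in $B$ and at every block that has already triggered on $k_F$. It replaces the reward $r$ by its distribution function $r-\gamma r(1-r)$. The result is uniform, and the change is at most $3\Delta$. So each corrupted agent costs at most $3\Delta$ per round, however many arms are involved.

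Let $Q$ be the law of the transcript, averaged over the choice of copies. For each copy $k$, put $\Lambda_k=\prod(1+\gamma(2r-1))$, the product being over the rewards observed in open pulls of $k$. Only open pulls of chosen copies have a different law from the clean instance. Therefore
$$\frac{dQ}{dP}=\Lambda_{\mathcal G},\qquad\text{where}\quad\Lambda_{\mathcal G'}=\prod_{F\in\mathcal G'}\frac1M\sum_{k\text{ a copy of }F}\Lambda_k\quad\text{for }\mathcal G'\subseteq\mathcal G.$$

### B.1 Key Lemmas

**Lemma 6.** *Under $P$, we have $\mathbb E\Lambda_k^2\le2$ and $\mathbb E\Lambda_k^q\le e^q$. For every $\mathcal G'\subseteq\mathcal G$, we have $\|\Lambda_{\mathcal G'}-1\|_2\le1/(4L^2)$.*

*Proof.* For uniform $r$, the expectation of $(1+\gamma(2r-1))^a$ equals 1 if $a\in\{0,1\}$. It is at most $e^{a^2\gamma^2/2}$ if $a\ge2$.

Fix nonnegative integers $a_k$ and reveal the observations one at a time. Divide the running product $\prod_k\Lambda_k^{a_k}$ by $e^{a_k^2\gamma^2/2}$ at each open pull of a copy with $a_k\ge2$. The result is a supermartingale. Since $(H+1)n_0\gamma^2=1/q$, the bound on the number of open pulls gives
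$$\mathbb E\prod_k\Lambda_k^{a_k}\le\exp\Big(\frac1q\sum_{k:\,a_k\ge2}a_k^2\Big).$$
As $q\ge6$, we have $e^{4/q}\le2$, and the first two claims follow.

Two independent choices of copies agree in each region with probability $1/M$. Expanding the square therefore gives
$$\mathbb E\Lambda_{\mathcal G'}^2\le(1+2/M)^L\le1+4L/M.$$
Since $\mathbb E\Lambda_{\mathcal G'}=1$, the third claim follows. ∎

Put $Y=|B|+\beta\sum_{F\in\mathcal G}\mathcal E_B(w_F)$. Then $Y\ge1$, because $\mathcal E_\emptyset(w_F)\ge1$.

**Lemma 7.** *The expected number of agents that the attack ever corrupts is at most $34\Gamma Y$.*

*Proof.* Fix $F\in\mathcal G$ and one of its blocks $W$. Let $E_k$ be the event that $W$ triggers on copy $k$. Given $k_F=k$, the probability of $E_k$ under the attack is
$$\begin{aligned}\mathbb E_P[\mathbf 1_{E_k}\Lambda_k\Lambda_{\mathcal G\setminus\{F\}}]&\le e^2P(E_k)+e^{-2(q-1)}\mathbb E_P\Lambda_k^q+\|\Lambda_k\|_2\,\|\Lambda_{\mathcal G\setminus\{F\}}-1\|_2\\&\le8P(E_k)+L^{-2}.\end{aligned}$$
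The first line uses Cauchy–Schwarz and splits according to whether $\Lambda_k\le e^2$. The second uses Lemma 6.

By Markov's inequality and (6), the average of $P(E_k)$ over the copies is at most $4\Gamma\beta\,w_F(W)$ if $W\subseteq U$. It is at most $1/(8L^2)$ if $W=F\setminus U$.

Let $w^{(1)}\ge w^{(2)}\ge\cdots$ be the weights of $w_F$ on $(F\cap U)\setminus B$. The size of a block inside $U$ is at most the rank of any of its members. Hence
$$\sum_{W\subseteq U}|W|\,w_F(W)\le\sum_j j\,w^{(j)}\le\sum_j(2j-1)w^{(j)}=\mathcal E_B(w_F).$$
The expected number of corrupted agents is thus at most
$$|B|+32\Gamma\beta\sum_{F\in\mathcal G}\mathcal E_B(w_F)+2|\mathcal G|/L\le34\Gamma Y.\qquad∎$$

### B.2 Main Proof for Theorem 2

Modify the adversary so that it stops for good before corrupting more than $136\Gamma Y$ distinct agents. Then $C\le\bar C:=408\Gamma Y\Delta T$ always. By Lemma 7 and Markov's inequality, the modified attack coincides with the original one with probability at least $3/4$.

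Let $E$ be the event that the agents of $U$ pull copies at most $T/2$ times in total. Under $P$, the expected number of these pulls is at most $\beta K/\Delta^2\le T/16$. So $P(E)\ge7/8$, and Lemma 6 gives $Q(E)\ge3/4$. Under the modified attack, $E$ therefore has probability at least $1/2$.

Let $Z=|U\cap\bigcup_{F\in\mathcal G}F|\ge1$. On $E$, each of these $Z$ agents pulls a default arm, of gap $\Delta$, at least $T/2$ times. Averaging the regret guarantee over the choice of copies gives
$$Z\Delta T/4\le408\,\alpha\Gamma Y\Delta T+\Delta T/16.$$
Hence $Z\le3264\,\alpha\Gamma Y$.

Any family has a subfamily of at most $L$ members with the same union. So (1) holds, with $N=3264\,\alpha\Gamma$, for every $B$ and every family $\mathcal G$ of light regions. The weights $w_F$ do not depend on $B$ or $\mathcal G$.

Start with $\mathcal F'$ equal to all members of $\mathcal F$ that meet $U$. Fix the weights of its light regions, remove those regions, and repeat. This splits the regions into at most $1+\log_2|\mathcal F|$ classes. Adding the inequalities for the classes gives
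$$N_{\mathcal F}(U,\beta)\le3264\,\alpha\Gamma\,(1+\log_2|\mathcal F|).$$
Since $\Gamma=O(\log^2(2L))$, the theorem follows. ∎

## C Proofs for the Corollaries

For a nonempty set $S$ we use
$$|S|\le2|S\cap B|+\frac{|S\setminus B|^2}{|S|}.\tag{7}$$
In the proof of Corollary 1, fix $U$ and replace all sets of agents by their intersections with $U$.

**Corollary 1(a).** Replace each coordinate by its rank among the agents. Every region is then a disjoint union of at most $(2H)^d$ dyadic boxes with side lengths at most $L$. Every agent lies in at most $H^d$ such boxes.

Let $w_F$ be the average of the uniform distributions on the nonempty pieces $S$ of $F$. By concavity,
$$\mathcal E_B(w_F)\ge(2H)^{-d}\sum_S|S\setminus B|^2/|S|.$$
Summing (7) over the distinct pieces of members of $\mathcal G$ gives
$$\Big|\bigcup_{F\in\mathcal G}F\Big|\le2H^d|B|+(2H)^d\sum_{F\in\mathcal G}\mathcal E_B(w_F).$$
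A hierarchical pattern consists of intervals in a depth-first order of the agents. ∎

**Corollary 1(b).** Put $z=\ln(LR)$. We use two properties of the random pattern, neither of which depends on $U$.

First, the probability that some $g$ regions each contain an agent lying in none of the other $g-1$ is at most $e^{gz-pg(g-1)}$. Taking $g=\lceil3z/p\rceil+1$ shows that, except with probability $e^{-4z}$, every such collection has $pg\le5z$.

Second, Chernoff's bound and a union bound show that, except with probability $4e^{-6z}$,
$$\sum_{F\in\mathcal G}|F\cap B|\le24z(|\mathcal G|+|B|)\qquad\text{for all $B$ and all $\mathcal G$ with }p|\mathcal G|\le5z.$$
The two failure probabilities sum to at most $e^{-z}$.

Use uniform weights. In (1) we may take $\mathcal G$ minimal with its union, so that $p|\mathcal G|\le5z$. A region of size at most $96z$ has $|F\setminus B|\le96z\,\mathcal E_B(w_F)$. For the family $\mathcal G'$ of larger regions, (7) gives
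$$\sum_{F\in\mathcal G'}|F|\le48z|B|+48z|\mathcal G'|+\sum_{F\in\mathcal G'}\mathcal E_B(w_F).$$
The middle term is at most half of the left side. Combining the two cases proves (1) with $N=96z+1$. ∎

**Corollary 1(c).** Use uniform weights, let $Y$ be the bracket in (1), and put $s=2\sqrt{\beta L}$. If all members of $\mathcal G$ have size at most $s$, their union has size at most
$$|B|+s\sum_{F\in\mathcal G}\mathcal E_B(w_F)\le\max\{1,s/\beta\}\,Y.$$
Otherwise (7) gives $Y\ge s/2$, and the union has size at most $L\le(2L/s)Y$. ∎

**Corollary 2.** Let $U=\{1,\dots,2^d\}^d$, and let $U'$ be a disjoint set of the same size. Thus $L=2^{d^2+1}$. Let $\mathcal F$ consist of $U$, $U'$ and the sets
$$F_{x,y}=U'\cup\prod_{i=1}^d\{x_i,y_i\},\qquad x,y\in U,\quad x_i\ne y_i\text{ for all }i.$$
Every region has at least $L/2$ agents, and $|\mathcal F|\le L^2$.

Fix any weighting of $U$ and choose $y\in U$ uniformly. Let $\mathcal G$ consist of all the $F_{x,y}$ with this $y$. These regions cover $U$. Let $B$ be the set of points of $U$ that agree with $y$ in some coordinate, so that $|B|\le d2^{-d}|U|$.

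The only point of $F_{x,y}\cap U$ outside $B$ is $x$. Hence the exposure of this region is $w_{F_{x,y}}(x)$. For a uniformly random admissible pair $(x,y)$, the point $x$ is uniform among the $2^d$ vertices given the region. The expected total exposure is therefore at most $2^{-d}|U|$. Averaging (1) over $y$ gives
$$N_{\mathcal F}(U,\beta)\ge\frac{2^d}{d+\beta}.$$

An algorithm as in the corollary would satisfy the hypothesis of Theorem 2 at $T=L^{4c}$ for all large $d$, with $\alpha$ and $\beta$ polynomial in $d$. Theorem 2 would then give $\alpha\ge2^d/\operatorname{poly}(d)$, a contradiction. ∎
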